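# A SHORT PROOF OF STRONG CONSISTENCY OF RANDOMIZED ALLOCATION FOR BANDITS WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

Yang and Zhu (2002) proved that a randomized greedy rule, based on histogram or nearest neighbor regression, almost surely earns asymptotically the same total reward as the best covariate-dependent choice of arm. We give a short proof of this result. One application of Markov's inequality controls both the noise in a local average and the chance that the average has too few terms. It serves for both estimators, and no uniform convergence is needed. The proof also weakens the original conditions, replacing the square of the exploration probability by its first power.

*AMS subject classifications.* 62L05, 62G08.

*Key words and phrases.* Bandits with covariates, randomized allocation, strong consistency, histogram, nearest neighbor.

## 1. Introduction

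In a bandit problem with covariates, the player sees side information before each play, and the best arm may depend on it. Woodroofe (1979) studied a parametric version of the problem. Yang and Zhu (2002) proposed a nonparametric rule, which usually plays the arm with the largest estimated reward but gives each other arm a small probability $\pi_n$. They showed that it is strongly consistent with histogram and nearest neighbor estimates. Qian and Yang (2016) treated kernel estimates, and Arya and Yang (2019, 2020) allowed delayed rewards. For other allocation rules, see Rigollet and Zeevi (2010) on rates of convergence and Blanchard, Hanneke and Jaillet (2023) on universal consistency.

The difficulty in analyzing the rule is that the noise in a local average is a ratio $S/T$, where the number $T$ of terms depends on the errors that make up $S$. Yang and Zhu deal with the numerator and the denominator separately. They use three tail bounds: one for the number of covariates in a cube, one for the number of these assigned to a given arm, and one for the sum of the selected errors. They then prove convergence in the supremum norm, which for nearest neighbors calls on Vapnik–Chervonenkis theory. The later histogram proofs of Arya and Yang follow the same plan.

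Two observations shorten this. First, the event $\{S-\eta T\ge 0\}$ contains both $\{S/T\ge\eta\}$ and $\{T=0\}$, and its probability can be bounded directly. Each visit to the neighborhood multiplies an exponential moment of $S-\eta T$ by at most $1-a\pi_j$, for a constant $a>0$, whatever happened earlier. Thus $T$ never has to be estimated. Second, the rule consults each estimate only at the next covariate, so accuracy at that one point is enough.

Rewriting a ratio event in linear form before exponentiating is a known device for self-normalized martingales [de la Peña (1999), Bercu and Touati (2008)]. There it leads to bounds in terms of the Laplace transform of the denominator. Our point is that under randomized allocation the same step also disposes of the denominator. The passage from estimation error to reward in Section 5 is that of Yang and Zhu, in condensed form. Beyond Markov's inequality, the proofs of Theorems 1–3 use only the Borel–Cantelli lemma and the strong law of large numbers.

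Sections 2–4 recall the model, the rule and the estimators. Sections 5–7 prove Theorems 1–3, which contain the theorems of Yang and Zhu with the same numbers, and Section 8 concludes. The only lemma is proved in Section A.1 of the Appendix. Sections A.2 and A.3 are supplements on which the main proof does not depend.

## 2. Problem setup

There are $K\ge2$ arms. The covariates $X_1,X_2,\ldots$ are i.i.d. with law $P_X$ on $[0,1]^d$, and $\mathbf X$ denotes the whole sequence. In round $j$ the player sees $X_j$, chooses an arm $I_j$ and observes only the reward $Y_{I_j,j}$, where

$$Y_{ij}=f_i(X_j)+\varepsilon_{ij}.$$

The functions $f_i$ are unknown. The errors $\varepsilon_{ij}$ have mean 0 and are independent of one another and of $\mathbf X$. They need not be identically distributed. Put $f^*=\max_i f_i$.

DEFINITION. An allocation rule is *strongly consistent* if

$$R_n=\frac{\sum_{j=1}^n f_{I_j}(X_j)}{\sum_{j=1}^n f^*(X_j)}\to1\quad\text{a.s.}$$

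## 3. The allocation strategy

Fix positive numbers $\pi_j\downarrow0$, and write $\hat f_{i,n}$ for an estimate of $f_i$ computed from the first $n$ rounds. The rule $\delta_\pi$ of Yang and Zhu runs as follows.

STEP 1. Make a fixed finite sequence of initial plays, for instance one of each arm.

STEP 2. In each later round $j$, find an arm $\hat\imath_j$ that maximizes $\hat f_{i,j-1}(X_j)$ over $i$.

STEP 3. Using a fresh random draw, play each arm other than $\hat\imath_j$ with probability $\pi_j$, and play $\hat\imath_j$ with the remaining probability $1-(K-1)\pi_j$, assumed positive. Update the estimates and return to Step 2.

Choose $n_0$ so that, for $j>n_0$, the initial plays are over and $K\pi_j\le1$. Set $q_j=\pi_j$ for $j>n_0$ and $q_j=0$ otherwise, and let $W_{ij}=1\{I_j=i\}$. Let $\mathcal F_j$ be generated by $\mathbf X$ together with the errors and random draws of the first $j$ rounds. By construction,

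$$E(W_{ij}\mid\mathcal F_{j-1})\ge q_j,\qquad \varepsilon_{ij}\text{ is independent of }(\mathcal F_{j-1},I_j).\tag{1}$$

## 4. The regression procedures

Both estimators are local averages,

$$\hat f_{i,n}(x)=\frac{\sum_{j\in J_n(x)}W_{ij}Y_{ij}}{\sum_{j\in J_n(x)}W_{ij}},$$

where the set $J_n(x)\subset\{1,\ldots,n\}$ depends only on $x$ and the covariates. Any default value may be used when the denominator is 0.

4.1. *Histogram method.* Divide $[0,1]^d$ into $h_n^{-d}$ cubes of side $h_n$, where $1/h_n$ is an integer. Then $J_n(x)$ consists of those $j\le n$ for which $X_j$ lies in the cube containing $x$.

4.2. *Nearest neighbor method.* Here $J_n(x)$ indexes the $N_n\le n$ points among $X_1,\ldots,X_n$ that are closest to $x$ in Euclidean distance, with ties going to the smaller index.

4.3. *An error bound for both methods.* For an arm $i$, a tolerance $\eta>0$ and a finite index set $J$, define the event

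$$B(J)=\Big\{\Big|\sum_{j\in J}W_{ij}\varepsilon_{ij}\Big|\ge\eta\sum_{j\in J}W_{ij}\Big\}.$$

Outside $B(J_n(x))$, the denominator of $\hat f_{i,n}(x)$ is positive and the average of the selected errors is less than $\eta$ in absolute value. Hence, outside this event,

$$|\hat f_{i,n}(x)-f_i(x)|\le\eta+\max_{j\in J_n(x)}|f_i(X_j)-f_i(x)|.\tag{2}$$

## 5. Consistency of the strategy

ASSUMPTION A. For each arm $i$, $\hat f_{i,n}(X_{n+1})-f_i(X_{n+1})\to0$ a.s.

ASSUMPTION B. The $f_i$ are nonnegative, $Ef^*(X_1)>0$, and there is a finite constant $A$ with $f^*-f_i\le A$ for all $i$.

Yang and Zhu require $\|\hat f_{i,n}-f_i\|_\infty\to0$ a.s., which implies Assumption A.

THEOREM 1. *Assumptions* A *and* B *imply that $\delta_\pi$ is strongly consistent.*

PROOF. For $j>n_0$, let $D_j=\max_i|\hat f_{i,j-1}(X_j)-f_i(X_j)|$ and $U_j=1\{I_j\ne\hat\imath_j\}$. Since $\hat\imath_j$ maximizes the estimated reward, its true mean reward is within $2D_j$ of the best. Therefore

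$$0\le f^*(X_j)-f_{I_j}(X_j)\le\min(2D_j,A)+AU_j.\tag{3}$$

By Assumption A, $D_j\to0$ a.s. Given the past, $U_j$ is Bernoulli with the nonrandom mean $(K-1)\pi_j\to0$. So the $U_j$ are independent, and their averages tend to 0 a.s. by the strong law. It follows that $\sum_{j\le n}(f^*(X_j)-f_{I_j}(X_j))=o(n)$ a.s. Since $n^{-1}\sum_{j\le n}f^*(X_j)\to Ef^*(X_1)>0$ a.s., we get $R_n\to1$ a.s. □

## 6. Consistency with histogram estimates

ASSUMPTION 1. Each $f_i$ is continuous and nonnegative on $[0,1]^d$, and $Ef^*(X_1)>0$.

ASSUMPTION 2. $P_X$ has a Lebesgue density that is at least $\underline c>0$ on $[0,1]^d$.

ASSUMPTION 3. There are $v,c>0$ such that $E|\varepsilon_{ij}|^m\le\frac{m!}{2}v^2c^{m-2}$ for all $i$, $j$ and all integers $m\ge2$.

These are the assumptions of Yang and Zhu, without their upper bound on the density. Assumption 1 implies Assumption B and makes each $f_i$ uniformly continuous.

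THEOREM 2. *Let Assumptions* 1–3 *hold. With histogram estimates, $\delta_\pi$ is strongly consistent whenever*

$$h_n\to0\qquad\text{and}\qquad\frac{nh_n^d\pi_n}{\log n}\to\infty.$$

REMARK 1. The original theorem has the stronger condition $nh_n^d\pi_n^2/\log n\to\infty$. The requirement $h_n\to0$ is implicit in its statement and is used in its proof. It cannot be omitted. Take $X_j$ uniform on $[0,1]$, $f_1(x)=x$, $f_2(x)=1-x$ and $h_n\equiv1$, with ties going to arm 1. The rule then ignores the current covariate, and $R_n\to2/3$ a.s.

All the dependence created by the rule is handled by one inequality, proved as Lemma 1 in Section A.1. For each $\eta>0$ there is $a\in(0,1)$ such that, for every $n$ and every $J\subset\{1,\ldots,n\}$ determined by $\mathbf X$,

$$P\big(B(J)\mid\mathbf X\big)\le2\prod_{j\in J}(1-aq_j).\tag{4}$$

PROOF OF THEOREM 2. Fix $i$ and $\eta$, and let $J=J_n(X_{n+1})$. Given $X_{n+1}$, the events $\{j\in J\}$, $j\le n$, are independent, and each has probability at least $\underline c h_n^d$. Taking expectations in (4) gives, for $n>n_0$,

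$$P\big(B(J)\big)\le2\prod_{j=1}^n\big(1-aq_j\underline c h_n^d\big)\le2\exp\{-a\underline c\,(n-n_0)h_n^d\pi_n\}.\tag{5}$$

This is summable in $n$. By the Borel–Cantelli lemma, a.s. (2) holds at $x=X_{n+1}$ for all large $n$. The maximum in (2) tends to 0 because the cubes have diameter $\sqrt d\,h_n\to0$. Letting $\eta\downarrow0$ along a sequence gives Assumption A, and Theorem 1 applies. □

## 7. Consistency with nearest neighbor estimates

For this method the size of $J_n(x)$ is known, so (4) applies as it stands. No condition on $P_X$ is needed.

THEOREM 3. *Let Assumptions* 1 *and* 3 *hold. With nearest neighbor estimates, $\delta_\pi$ is strongly consistent whenever*

$$\frac{N_n}{n}\to0\qquad\text{and}\qquad\frac{N_n\pi_n}{\log n}\to\infty.$$

PROOF. Fix $i$ and $\eta$. For $J=J_n(X_{n+1})$, inequality (4) gives

$$P\big(B(J)\mid\mathbf X\big)\le2\exp\{-a(N_n-n_0)\pi_n\}.\tag{6}$$

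The bound is nonrandom and summable, so a.s. (2) holds at $x=X_{n+1}$ for all large $n$.

Given $\rho>0$, partition $[0,1]^d$ into finitely many cubes of diameter at most $\rho$. Almost surely, no covariate ever falls in a cube of probability 0. By the strong law and $N_n=o(n)$, a.s. each remaining cube contains at least $N_n$ of $X_1,\ldots,X_n$ for all large $n$. From then on, the $N_n$ nearest neighbors of $X_{n+1}$ lie within distance $\rho$ of it. Since $\rho$ is arbitrary, the maximum in (2) tends to 0 a.s. Assumption A follows as before, and Theorem 1 applies. □

REMARK 2. The original theorem also requires Assumption 2 and has $\pi_n^2$ in place of $\pi_n$. The shrinking of the neighborhoods is a classical fact that goes back to Cover and Hart (1967). The proof is unchanged for any distance that induces the usual topology on $[0,1]^d$.

## 8. Conclusions

Strong consistency of the Yang–Zhu rule follows from the single inequality (4), applied to the neighborhood of the next covariate. The inequality uses nothing about the rule except (1), so the way in which past rewards steer later plays never has to be examined.

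The same inequality yields the uniform convergence that Yang and Zhu obtain as an intermediate step (Section A.2). With a slightly longer argument, Lemma 1 also removes both the logarithm and the density assumption from Theorem 2 (Section A.3). We have not determined whether the logarithm can be removed from Theorem 3.

## APPENDIX

**A.1. An inequality for adaptively selected errors.**

LEMMA 1. *Let Assumption* 3 *hold and let $\eta>0$. There is $a\in(0,1)$, depending only on $\eta$, $v$ and $c$, with the following property. For every arm $i$, and every set $J\subset\{1,\ldots,n\}$ and signs $s_j\in\{-1,1\}$ determined by $\mathbf X$,*

$$P\Big(\sum_{j\in J}W_{ij}(s_j\varepsilon_{ij}-\eta)\ge0\ \Big|\ \mathbf X\Big)\le\prod_{j\in J}(1-aq_j).\tag{7}$$

*In particular,* (4) *holds.*

PROOF. Put $t=\min\{1/(2c),\eta/(2v^2)\}$ and $a=1-e^{-t\eta/2}$. Expanding the exponential and using $E\varepsilon_{ij}=0$,

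$$Ee^{\pm t\varepsilon_{ij}}\le1+\frac{v^2t^2}{2}\sum_{m\ge0}(ct)^m\le1+v^2t^2\le e^{t\eta/2}.$$

Thus $Ee^{t(\pm\varepsilon_{ij}-\eta)}\le1-a$. Condition on $\mathbf X$, which fixes $J$ and the signs. The variable $Z_j=\exp\{tW_{ij}(s_j\varepsilon_{ij}-\eta)\}$ is $\mathcal F_j$-measurable and equals 1 when $W_{ij}=0$. By (1), integrating out $\varepsilon_{ij}$ first,

$$E(Z_j\mid\mathcal F_{j-1})\le E(1-aW_{ij}\mid\mathcal F_{j-1})\le1-aq_j.$$

Conditioning successively, from the largest index in $J$ downward, gives

$$E\Big(\prod_{j\in J}Z_j\ \Big|\ \mathbf X\Big)\le\prod_{j\in J}(1-aq_j).$$

The event in (7) is $\{\prod_{j\in J}Z_j\ge1\}$, so (7) follows from Markov's inequality. Adding the cases $s_j\equiv1$ and $s_j\equiv-1$ gives (4). □

The proofs of Theorems 1–3 are now complete.

**A.2. Uniform convergence of the estimates.**

PROPOSITION 1. *Under Assumptions* 1–3 *and the conditions of Theorem* 2 *or Theorem* 3, *the corresponding estimates satisfy $\|\hat f_{i,n}-f_i\|_\infty\to0$ a.s.*

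PROOF. The bounds (5) and (6) remain summable after multiplication by any power of $n$. For histograms, (5) holds for the index set of each fixed cube, and there are $h_n^{-d}\le n$ cubes for large $n$. So a.s. (2) eventually holds for all $x$ at once, and the claim follows.

For nearest neighbors, $J_n(x)$ is determined by the signs (positive, zero or negative) of the $m=\binom n2$ affine functions $x\mapsto\|x-X_j\|^2-\|x-X_k\|^2$. Let $\phi(m,d)$ be the largest number of sign patterns of $m$ affine functions on $R^d$. Each pattern occupies a convex set. A further nonconstant function splits that set into at most three parts, and splits it only if its zero hyperplane meets the set. Hence

$$\phi(m,d)\le\phi(m-1,d)+2\phi(m-1,d-1),\qquad \phi(0,d)=\phi(m,0)=1,$$

and by induction $\phi(m,d)\le(2m+1)^d\le n^{2d}$.

Given $\mathbf X$, apply the bound (6) to each of these at most $n^{2d}$ sets $J_n(x)$. Again, a.s. (2) eventually holds for all $x$. Under Assumption 2, every cube in the proof of Theorem 3 has positive probability, so the maximum in (2) tends to 0 uniformly in $x$. □

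**A.3. Histograms without the logarithm or a density.** Instead of asking that the next covariate always land in a good cube, one can ask that the bad cubes have small total probability. This is done by a union bound over sign patterns, a device familiar from the $L_1$ theory of nonparametric estimation [see Devroye (1983)].

THEOREM 4. *Let Assumptions* 1 *and* 3 *hold, with $P_X$ arbitrary. With histogram estimates, $\delta_\pi$ is strongly consistent whenever $h_n\to0$ and $nh_n^d\pi_n\to\infty$.*

PROOF. Let $M_n=h_n^{-d}$ and $Q_n=\sum_{j\le n}q_j$. Since $Q_n\ge(n-n_0)\pi_n$, we have $Q_n/M_n\to\infty$. Since $j\pi_j\to\infty$, we also have $Q_n/\log n\to\infty$.

Fix $i$ and $\eta,\gamma>0$. Let $G_n$ be the union of the cubes $C$ of side $h_n$ for which $B(\{j\le n:X_j\in C\})$ occurs. On each such cube, let $s$ be the sign of $\sum_{j\le n:X_j\in C}W_{ij}\varepsilon_{ij}$, taken as $+1$ if the sum is 0. Let $s=0$ off $G_n$. Then

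$$\sum_{j\le n:\ s(X_j)\ne0}W_{ij}\big(s(X_j)\varepsilon_{ij}-\eta\big)\ge0.$$

There are $3^{M_n}$ functions with values in $\{-1,0,1\}$ that are constant on each cube. For a fixed one with $P_X(s\ne0)\ge\gamma$, taking expectations in (7) bounds the probability of the last display by $\prod_{j\le n}(1-a\gamma q_j)$. Therefore

$$P\big(P_X(G_n)\ge\gamma\big)\le3^{M_n}e^{-a\gamma Q_n},$$

which is summable. As $\gamma$ is arbitrary, $P_X(G_n)\to0$ a.s.

The set $G_n$ is determined by the first $n$ rounds, and $X_{n+1}$ is independent of them. So the variables $1\{X_{n+1}\in G_n\}-P_X(G_n)$ are bounded martingale differences, and their averages tend to 0 a.s. by the strong law for martingales. Thus a.s. the proportion of rounds with $X_{n+1}\in G_n$ tends to 0.

In all other rounds, (2) holds at $x=X_{n+1}$, and its maximum term tends to 0. Applying this to each arm shows that a.s. the proportion of rounds with $D_j>2\eta$ tends to 0. Since $\eta$ is arbitrary, the averages of $\min(2D_j,A)$ tend to 0 a.s. The conclusion now follows from (3), as in the proof of Theorem 1. □
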